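# On the homogeneity of orbits and bundles of matrix polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orbit of a complex matrix polynomial is the set of all matrix polynomials with its size, grade and complete eigenstructure. For pencils these sets are the orbits of the strict equivalence action, but for larger grades the name has been only an analogy. Our first main result is that, for every size and every grade $d\ge1$, they are exactly the orbits of a group of polynomial automorphisms of the space of matrix polynomials. The group is generated by scalings, row and column shears, and explicit one-parameter groups derived from the Euclidean algorithm. Moreover, one eigenstructure-preserving automorphism can send any finite set of matrix polynomials to prescribed pairwise non-proportional targets in their orbits, up to scalar factors. Our second main result is that no finite-dimensional group can do this work in general. Except for pencils, scalar polynomials and quadratic row or column vectors, some orbit is not even homotopy equivalent to a homogeneous space of a Lie group. Finally, we prove that a bundle is homogeneous under algebraic automorphisms if and only if it has at most three distinct eigenvalues.

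## 1. Introduction

Let $m,n,d\ge1$, and let ${\rm POL}={\rm POL}_d^{m\times n}$ be the vector space of matrix polynomials of grade $d$,
$$P(\lambda)=A_0+\lambda A_1+\cdots+\lambda^dA_d,\qquad A_i\in\mathbb C^{m\times n}.$$
The *orbit* $\mathcal O(P)$ consists of the elements of ${\rm POL}$ with the same eigenstructure as $P$. The *bundle* $\mathcal B(P)$ is obtained by also letting the distinct eigenvalues move while they stay distinct.

De Terán, Dopico, Koval and Pagacz [4] proved that the boundary of a bundle is a finite union of bundles of smaller dimension. Their proof rests on the fact that orbits of pencils are orbits of a group. They stress that $\mathcal O(P)$ is not an orbit in this standard sense when $d>1$, since polynomials with equal eigenstructure need not be strictly equivalent. They therefore pass through a linearization. This suggests the following question.

> *Is there some other group acting on ${\rm POL}$ whose orbits are the sets $\mathcal O(P)$?*

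An arbitrary group of bijections would be a meaningless answer, so we ask for an action by polynomial maps. The difficulty is that unimodular transformations do not preserve the grade unless they are adapted to $P$. They must then be adapted polynomially on the whole space, including its most degenerate points.

We have not found this question in the literature. The closest earlier contributions are the following.

- The orbits are manifolds, and their closure hierarchy can be read from linearizations [7].
- The *structure-preserving transformations* of [9, 18] act on a linearization of a given polynomial and produce another polynomial of the same degree with the same finite elementary divisors. They are constructed for one polynomial at a time.
- Shapiro [17] proved that the *monic square* polynomials of fixed degree and Smith form are the symplectic leaves of the Yangian Poisson bracket, and described their tangent spaces. Hua and Polishchuk [10] studied related leaves for complexes on elliptic curves. Our tangent vectors (3.1) extend those in [17], and Lemma 2.3 is a version of the dressing transformations of [16]. However, Hamiltonian flows are in general neither complete nor polynomial.
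- Continued fractions provide coordinates on spaces of scalar rational functions [2, 8]. Our one-parameter groups extend the shift of a partial quotient to matrices.
- Arzhantsev, Flenner, Kaliman, Kutzschebauch and Zaidenberg [1] developed the theory of groups generated by additive actions. They proved a simultaneous transitivity theorem for constant matrices of different ranks. We use their general results and their device of replicas.

Our main contributions are the following.

- The answer to the question is affirmative for all $m,n,d$, with no assumption on regularity, rank or leading coefficient (Theorem 4.1).
- Finitely many polynomials can be moved at once to pairwise non-proportional targets in their orbits, up to scalar factors (Theorem 4.2).
- All orbits in ${\rm POL}$ have the homotopy type of homogeneous spaces of Lie groups if and only if $d=1$, or $m=n=1$, or $d=2$ and $\min\{m,n\}=1$ (Theorem 4.3).
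- The variety $\mathcal B(P)$ has a transitive automorphism group if and only if $P$ has at most three distinct eigenvalues (Theorem 4.4).

Section 2 fixes the notation and collects some elementary lemmas. Section 3 constructs the one-parameter groups and proves that, together with strict equivalence, they give all tangent vectors to the orbits. Section 4 contains the main results, and Section 5 lists some open questions.

## 2. Basic notions and notation

The *eigenstructure* of $P\in{\rm POL}$ consists of its left and right minimal indices and the partial multiplicities of its finite and infinite eigenvalues [5]. The set of distinct eigenvalues is $\Lambda(P)$. Orbits and bundles are locally closed subvarieties of ${\rm POL}$ (see [3, 4]).

We identify polynomials of grade $d$ with forms of degree $d$ on $\mathbb C^2$ when convenient. Greatest common divisors always refer to forms, so $\infty$ counts as a possible common zero. For a rational matrix $F$, we write $F_+$ for its polynomial part and $F_-=F-F_+$. The symbol $O(\lambda^j)$ refers to $\lambda\to\infty$, and $e_i$ is the $i$th coordinate vector.

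The group
$$G={\rm GL}_m\times{\rm GL}_n\times{\rm GL}_2$$
acts linearly on ${\rm POL}$ by row operations, column operations and Möbius changes of variable. It permutes the orbits and preserves every bundle [11].

We use the following notions.

- An *additive action* is a polynomial map $(t,P)\mapsto\Psi_t(P)$ from $\mathbb C\times{\rm POL}$ to ${\rm POL}$ such that $\Psi_0={\rm id}$ and $\Psi_t\circ\Psi_{t'}=\Psi_{t+t'}$. Its *velocity* at $P$ is $\partial_t\Psi_t(P)|_{t=0}$.
- A map or an action is *admissible* if it preserves every orbit $\mathcal O(P)$.
- If $\varphi$ is a polynomial function invariant under $\Psi$, then $(t,P)\mapsto\Psi_{t\varphi(P)}(P)$ is again an additive action, called a *replica* of $\Psi$.
- A *shear* is an action $P\mapsto(I+tyu^\top)P$ or $P\mapsto P(I+tyu^\top)$, with constant vectors satisfying $u^\top y=0$.

**Proposition 2.1** ([1, Props. 1.3 and 1.5]). *Let $\Gamma$ be the group generated by a family of additive actions. Then every $\Gamma$-orbit is locally closed. Moreover, there are members $\Psi^1,\dots,\Psi^N$ of the family, not necessarily distinct, such that*
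$$\Gamma P=\{\Psi^1_{t_1}\circ\cdots\circ\Psi^N_{t_N}(P):t_i\in\mathbb C\}\qquad\text{for all }P.$$

In particular, the $\Gamma$-orbits are smooth and irreducible.

The first companion pencil of $P$ is
$$\mathcal C_P=\begin{bmatrix}M_P\\K\end{bmatrix},\qquad M_P=\begin{bmatrix}\lambda A_d+A_{d-1}&A_{d-2}&\cdots&A_0\end{bmatrix},\qquad K=\begin{bmatrix}-I_n&\lambda I_n&&\\&\ddots&\ddots&\\&&-I_n&\lambda I_n\end{bmatrix}.$$
With $\Pi=[\lambda^{d-1}I_n,\dots,\lambda I_n,I_n]^\top$, we have $M_P\Pi=P$ and $K\Pi=0$. By [5, Th. 5.3] and Kronecker's theorem, $Q\in\mathcal O(P)$ if and only if $\mathcal C_Q$ and $\mathcal C_P$ are strictly equivalent.

**Lemma 2.2.** *Every orbit $\mathcal O(P)$ is irreducible.*

*Proof.* Let $M$ be any $m\times nd$ pencil. Subtracting constant multiples of the rows of $K$ removes $\lambda$ from the last $d-1$ block columns of $M$. Hence $\left[\begin{smallmatrix}M\\K\end{smallmatrix}\right]$ is strictly equivalent to $\mathcal C_{M\Pi}$.

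Consider the pairs of invertible matrices $R=\left[\begin{smallmatrix}R_1\\R_2\end{smallmatrix}\right]$ and $S$ such that $R_2\mathcal C_P=KS$, where $R_1$ has $m$ rows. They form a nonempty Zariski open subset of a linear space. By the previous paragraph, the image of this set under $(R,S)\mapsto R_1\mathcal C_PS^{-1}\Pi$ is exactly $\mathcal O(P)$. ∎

The next lemma provides transformations that preserve the whole eigenstructure.

**Lemma 2.3.** *Let $P\in{\rm POL}$, and let $X$ be a rational $n\times m$ matrix such that*
$$I_m+PX=U_-^{-1}U_+,\qquad I_n+XP=V_-^{-1}V_+,\tag{2.1}$$
*where $U_+,V_+$ are unimodular and $U_-,V_-$ are of the form $I+O(\lambda^{-1})$. Then*
$$X*P:=U_+PV_+^{-1}=U_-PV_-^{-1}$$
*belongs to $\mathcal O(P)$ and has the same coefficient of $\lambda^d$ as $P$. If $X'*(X*P)$ is also defined, then*
$$X'*(X*P)=(X+V_-^{-1}X'U_+)*P.\tag{2.2}$$

*Proof.* The factorizations (2.1) are unique, because $I$ is the only polynomial matrix of the form $I+O(\lambda^{-1})$. The two expressions for $Q=X*P$ agree because $(I+PX)P=P(I+XP)$.

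The first expression shows that $Q$ is a polynomial with the same finite partial multiplicities as $P$. The second shows that $Q$ has grade $d$, the same coefficient of $\lambda^d$, and the same partial multiplicities at infinity.

The map $x\mapsto V_+x$ is a linear bijection between the polynomial right null vectors of $P$ and those of $Q$. If $Px=0$, then (2.1) gives $V_+x=V_-x$, so this bijection preserves degrees. Thus the right minimal indices agree. Similarly, $x^\top P=0$ gives $x^\top U_+^{-1}=x^\top U_-^{-1}$, so the left minimal indices agree.

Finally, put $X''=X+V_-^{-1}X'U_+$. Then
$$U_-^{-1}(I+QX')U_+=I+PX'',\qquad V_-^{-1}(I+X'Q)V_+=I+X''P,$$
and (2.2) follows. ∎

## 3. Euclid actions and the tangent space of an orbit

For a rational $n\times m$ matrix $X$, set
$$v_P(X)=(PX)_+P-P(XP)_+.\tag{3.1}$$
This polynomial equals $P(XP)_--(PX)_-P$, so it has degree less than $d$. It depends linearly on the coefficients of $\lambda^{-1},\dots,\lambda^{-d}$ in $X$, and on no others.

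Suppose that $m\ge2$, and fix $1\le k\le d-1$. Write $a=P_{11}$ and $b=P_{21}$, and let $\alpha$ be the coefficient of $\lambda^d$ in $a$. The condition
$$r:=u_1a+u_2b=O(\lambda^{d-k-1}),\qquad \deg u_1,\ \deg u_2\le k,\tag{3.2}$$
is a homogeneous system of $2k+1$ linear equations for the $2k+2$ coefficients of $u_1,u_2$. We always take the solution given by the signed maximal minors of this system. It depends polynomially on $P$, and it is nonzero exactly when the system has full rank. For generic $a,b$, the polynomials $r,u_1,u_2$ are a remainder and its cofactors in the Euclidean algorithm.

Define vectors of length $m$ by
$$u=(u_1,u_2,0,\dots,0)^\top,\qquad y=(u_2,-u_1,0,\dots,0)^\top.$$
If $\alpha\ne0$, put $\sigma=u_2/a$ and $X_P=\sigma e_1u^\top$.

**Proposition 3.1.** *There are an integer $\nu\ge1$ and an admissible additive action $\Psi^{(k)}$ such that*
$$\Psi^{(k)}_t(P)=(t\alpha^\nu X_P)*P\quad\text{if }\alpha\neq0,\qquad \Psi^{(k)}_t(P)=P\quad\text{if }\alpha=0.$$
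*This action preserves the coefficient of $\lambda^d$. If $\alpha\neq0$, its velocity at $P$ is $\alpha^\nu v_P(X_P)$, and the $(1,1)$ and $(2,1)$ entries of this velocity are $\alpha^\nu ru_2$ and $-\alpha^\nu ru_1$.*

*Proof.* We proceed in three steps, and assume $\alpha\ne0$ in the first two.

**Step 1.** We find the factorizations (2.1) for $tX_P$. Let $p=Pe_1$, and let $p'$ be $p$ with its first two entries replaced by zero. By (3.2),
$$\sigma p=y+(r/a)e_2+\sigma p'.$$
Put $J=(r/a)e_2u^\top$ and $H=\sigma p'u^\top$. Then $J=O(\lambda^{-1})$. Both matrices vanish outside their first two columns, and the first two rows of $H$ are zero. Since $u^\top y=0$, we obtain
$$I+tPX_P=(I+tJ+tH_-)\cdot(I+tH_+)(I+tyu^\top).$$
So we can take $U_-^{-1}=I+tJ+tH_-$ and $U_+=(I+tH_+)(I+tyu^\top)$.

Next, $\sigma r=O(\lambda^{-1})$, and the first entry of $u^\top P$ is $r$. Put
$$w^\top=\frac{tu_2\,(u^\top P-re_1^\top)}{a+tu_2r}.$$
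The first entry of $w$ is zero, so
$$I+tX_PP=(I+t\sigma r\,e_1e_1^\top)(I+e_1w_-^\top)\cdot(I+e_1w_+^\top).$$
We take $V_+=I+e_1w_+^\top$, and let $V_-^{-1}$ be the product of the first two factors. By Lemma 2.3,
$$\Phi_t(P):=(tX_P)*P=(I+tH_+)(I+tyu^\top)\,P\,(I-e_1w_+^\top)\in\mathcal O(P).\tag{3.3}$$
Both $a$ and $a+tu_2r$ have leading coefficient $\alpha$. Hence (3.3) depends polynomially on $t$, $P$ and $\alpha^{-1}$. Its derivative at $t=0$ is $v_P(X_P)$.

**Step 2.** We prove the group law. The $(1,1)$ and $(2,1)$ entries of $\Phi_t(P)$ are
$$a_t=a+tru_2=(1+t\sigma r)a,\qquad b_t=b-tru_1=(1+t\sigma r)b-tr^2/a.$$
For any polynomials $u_1',u_2'$ of degree at most $k$, it follows that
$$u_1'a_t+u_2'b_t=(1+t\sigma r)(u_1'a+u_2'b)+O(\lambda^{d-k-2}).$$
Thus the matrix of the system (3.2) is multiplied on the left by a unipotent triangular matrix. Its maximal minors do not change, so neither does $u$. Therefore $X_{\Phi_t(P)}=(1+t\sigma r)^{-1}X_P$.

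Since $V_-^{-1}e_1=(1+t\sigma r)e_1$ and $u^\top U_+=u^\top$, we get $V_-^{-1}X_{\Phi_t(P)}U_+=X_P$. Now (2.2) gives $\Phi_{t'}\circ\Phi_t=\Phi_{t+t'}$.

**Step 3.** We remove the denominators. Write $\Phi_t(P)=P+\sum_{j\ge1}t^jF_j(P)$, a finite sum, and choose $\nu\geq 1$ such that every $\alpha^{\nu-1}F_j$ is polynomial in $P$. Then $\Psi_t^{(k)}(P)=\Phi_{t\alpha^\nu}(P)$ extends to a polynomial map that fixes every $P$ with $\alpha=0$. It satisfies the group law because $\alpha$ is invariant under $\Phi_t$. ∎

**Definition 3.2.** A *Euclid action* is a conjugate by an element of $G$ of some $\Psi^{(k)}$ (if $m\geq 2$), or of its transposed version (if $n\ge2$). We denote by $\mathcal D(P)$ the span of the velocities at $P$ of all Euclid actions and all shears.

All these actions are admissible. The space $\mathcal D(P)+\mathbb CP$ contains $RP+PS$ for all constant matrices $R,S$.

We now bound the Zariski tangent space of an orbit from above.

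**Lemma 3.3.** *Every $E\in T_P\mathcal O(P)$ has the form $E=R_0P+PS_0+v_P(X)$, with $R_0,S_0$ constant and $X=\sum_{j=1}^{d-1}\lambda^{-j}X_j$.*

*Proof.* The corresponding vector is tangent to the strict equivalence orbit of $\mathcal C_P$. Hence
$$\begin{bmatrix}M_E\\0\end{bmatrix}=R\,\mathcal C_P+\mathcal C_PS$$
for some constant $R,S$. Denote the blocks of the first block column of $R$, from top to bottom, by $R_0,X_{d-1},\dots,X_1$. Denote those of $S\Pi$ by $W_{d-1},\dots,W_0$. Multiplying the equation on the right by $\Pi$ gives
$$E=R_0P+\lambda A_dW_{d-1}+\sum_{j=0}^{d-1}A_jW_j,\qquad W_j=\lambda W_{j-1}+X_jP\quad(1\le j\le d-1).$$
Solving the recurrence, we obtain
$$E=R_0P+PW_0+(PX)_+P,\qquad W_0+XP=\lambda^{1-d}W_{d-1}.$$
The last expression is $O(1)$, since $\deg S\Pi\le d-1$. So $W_0=S_0-(XP)_+$ for a constant $S_0$. ∎

To use Möbius transformations, we write these vectors in homogeneous form. For $\lambda,z\in\mathbb C^2$, let $[\lambda,z]$ be their determinant, which equals $\lambda-z$ in affine coordinates. For a constant matrix $X$, define
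$$B_P(z,X)(\lambda)=\frac{P(\lambda)XP(z)-P(z)XP(\lambda)}{[\lambda,z]}.$$
This is a form of degree $d-1$ in each of $\lambda$ and $z$. In affine coordinates,
$$B_P(z,X)=\sum_{j=1}^dz^{j-1}v_P(\lambda^{-j}X).\tag{3.4}$$
Hence each $v_P(\lambda^{-j}X)$, regarded as an element of ${\rm POL}$, is a linear combination of forms $\ell B_P(z,X)$, where $\ell$ is the linear form vanishing at infinity.

The following lemma is the key step of the paper.

**Lemma 3.4.** *Let $m\ge2$ and $P\ne0$. Suppose that $\gcd(a,b)$ equals the greatest common divisor $g$ of all entries of $P$. Then $\ell B_P(z,e_1e_1^\top)\in\mathcal D(P)+\mathbb CP$ for every $z$ and every linear form $\ell$.*

*Proof.* Write $P=g\widetilde P$, where $\widetilde P$ has grade $\delta$, and $(a,b)=g(\tilde a,\tilde b)$. Then $B_P(z,X)=g(z)\,g\,B_{\widetilde P}(z,X)$. This vanishes if $\delta=0$, so we assume $\delta\ge1$.

Let $\mathcal X$ be the span of $e_1e_1^\top$ and $e_1e_2^\top$ in $\mathbb C^{n\times m}$. Let $\mathcal A$ be the space of all $RP+PS$ such that $R$ vanishes outside its first two columns and $S$ vanishes outside its first row. Put
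$$\mathcal W=\mathcal A+{\rm span}\{\ell B_P(z,X):\ \ell\text{ linear},\ z\in\mathbb C^2,\ X\in\mathcal X\}.$$
These definitions are compatible with Möbius transformations. We show that $\mathcal W$ is spanned by $\mathcal A$ and velocities of Euclid actions.

**Step 1.** We claim that $\dim\mathcal W/\mathcal A\le2\delta-2$. Fix $X\in\mathcal X$, and consider the map
$$(\ell,z)\longmapsto g\,\ell B_{\widetilde P}(z,X)\bmod\mathcal A.$$
It is bihomogeneous of bidegree $(1,\delta-1)$. If $\ell(z)=0$ and $z\neq0$, then $\ell$ is a multiple of $[\lambda,z]$. In that case $g\ell B_{\widetilde P}(z,X)$ is a multiple of $PX\widetilde P(z)-\widetilde P(z)XP$, which lies in $\mathcal A$.

So the map is $\ell(z)$ times a form of degree $\delta-2$ in $z$, and its values span at most $\delta-1$ dimensions. Since $\dim\mathcal X=2$, the claim follows. This proves the lemma if $\delta=1$, so let $\delta\ge2$.

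**Step 2.** We produce $2\delta-2$ independent velocities. For $E\in\mathcal W$, let
$$\omega(E)=(\tilde aE_{21}-\tilde bE_{11})/g.$$
This is a form of degree $2\delta$, and $\omega(\mathcal A)\subseteq{\rm span}\{\tilde a^2,\tilde a\tilde b,\tilde b^2\}$.

Suppose first that $\alpha\ne0$, and take $k=\delta-1$. Condition (3.2) then says that $u_1\tilde a+u_2\tilde b$ is a constant $\kappa$. The Sylvester matrix of the coprime forms $\tilde a,\tilde b$ is invertible. Hence (3.2) has full rank, and our solution has $\kappa\ne0$ and $r=\kappa g$.

The velocity $E_\infty=\alpha^\nu v_P(X_P)$ lies in $\mathcal W$ by (3.4), because the coefficients of $X_P$ lie in $\mathcal X$. By Proposition 3.1, $\omega(E_\infty)=-\alpha^\nu\kappa^2$ in affine coordinates. As a form of degree $2\delta$, this is a nonzero multiple of the $2\delta$th power of the linear form vanishing at infinity.

In general, let $z$ be any point with $a(z)\ne0$, and move it to infinity by a Möbius transformation. We obtain a velocity $E_z\in\mathcal W$ of a Euclid action such that $\omega(E_z)$ is a nonzero multiple of $[\lambda,z]^{2\delta}$. These powers span all forms of degree $2\delta$. So the $E_z$ span at least $(2\delta+1)-3$ dimensions in $\mathcal W/\mathcal A$. By Step 1, they span $\mathcal W/\mathcal A$. ∎

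**Proposition 3.5.** *For every $P\in{\rm POL}$, we have $T_P\mathcal O(P)=\mathcal D(P)+\mathbb CP$.*

*Proof.* The inclusion $\supseteq$ holds because the actions involved are admissible. By Lemma 3.3 and (3.4), it remains to prove that
$$\ell B_P(z,X)\in\mathcal D(P)+\mathbb CP\qquad\text{for all }\ell,z,X.\tag{3.5}$$
This is trivial if $P=0$ or $m=n=1$. It is also invariant under $G$ and under transposition. Write $P=g\widetilde P$ as before.

**Case 1:** ${\rm rank}\,P\ge2$, or $n=1<m$. For generic $x\in\mathbb C^n$, the vector $\widetilde Px$ has no zero on $\mathbb P^1$. This is clear if $n=1$. If ${\rm rank}\,P\ge2$, then $\ker\widetilde P(z)$ has codimension at least one for all $z\in\mathbb P^1$, and at least two for all but finitely many $z$. So the union of these kernels has dimension less than $n$.

It follows that $\gcd(x_1^\top Px,\,x_2^\top Px)=g$ for generic $x$ and generic $x_1,x_2\in\mathbb C^m$. Choose invertible matrices $R$ with first rows $x_1^\top,x_2^\top$ and $S$ with first column $x$. Applying Lemma 3.4 to $RPS$ gives (3.5) for $X=xx_1^\top$. These matrices span $\mathbb C^{n\times m}$.

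**Case 2:** ${\rm rank}\,P=1$. Write $P=fh^\top$, where $f,h$ are vectors of forms. Direct expansion gives
$$B_P(z,X)=B_f\big(z,h(z)^\top X\big)\,h^\top+f\,B_{h^\top}\big(z,Xf(z)\big).$$
By transposition, it suffices to prove that $\ell B_f(z,x^\top)h^\top\in\mathcal D(P)+\mathbb CP$ for every $x\in\mathbb C^m$. If $m=1$, then $B_f=0$. So let $m\ge2$. We may assume that $h_1\ne0$, and we put $p=h_1f=Pe_1$.

If $\alpha\ne0$, then $h/h_1=O(1)$. Hence $X_PP=\sigma r\,e_1h^\top/h_1=O(\lambda^{-1})$, and
$$v_P(X_P)=(PX_P)_+P=v_p(X_p)\,h^\top/h_1.$$
The same argument applies after row operations and Möbius transformations. So right multiplication by $h^\top/h_1$ maps $\mathcal D(p)+\mathbb Cp$ into $\mathcal D(P)+\mathbb CP$.

By Case 1, the first of these spaces contains $\ell B_p(z,x^\top)=h_1(z)\,h_1\,\ell B_f(z,x^\top)$. This gives the assertion when $h_1(z)\ne0$, and hence for all $z$ by continuity. ∎

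## 4. Main results

### 4.1. Orbits of matrix polynomials are group orbits

**Theorem 4.1.** *For all $m,n,d\ge1$, there are additive actions $\Psi^1,\dots,\Psi^N$ on ${\rm POL}_d^{m\times n}$, each a shear or a Euclid action, such that*
$$\mathcal O(P)=\{c\,\Psi^1_{t_1}\circ\cdots\circ\Psi^N_{t_N}(P):\ c\in\mathbb C^*,\ t_1,\dots,t_N\in\mathbb C\}$$
*for every $P\in{\rm POL}_d^{m\times n}$. In particular, the sets $\mathcal O(P)$ are exactly the orbits of the group of polynomial automorphisms generated by these actions and the scalings.*

*Proof.* Let $\Gamma_0$ be the group generated by all shears and Euclid actions. The scalings normalize $\Gamma_0$, so $\Gamma=\mathbb C^*\Gamma_0$ is a group. It preserves $\mathcal O(P)$.

Let $Q\in\mathcal O(P)$. By Proposition 3.5, we can compose the scalings with finitely many shears and Euclid actions to obtain a morphism $\mathbb C^*\times\mathbb C^s\to\mathcal O(P)$ with image in $\Gamma Q$, whose differential at $(1,0)$ maps onto $T_Q\mathcal O(P)$. This tangent space has dimension at least $\dim\mathcal O(P)$. By Lemma 2.2, the morphism is dominant.

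Thus every $\Gamma$-orbit in $\mathcal O(P)$ contains a dense open subset of $\mathcal O(P)$. Any two of them meet, so $\mathcal O(P)=\mathbb C^*\Gamma_0P$. Now apply Proposition 2.1 to $\Gamma_0$. ∎

The admissible automorphisms are in fact much more than transitive.

**Theorem 4.2.** *Let $P_1,\dots,P_s\in{\rm POL}$ be distinct, and let $Q_i\in\mathcal O(P_i)$ be pairwise non-proportional. Then there are an admissible polynomial automorphism $\phi$ of ${\rm POL}$ and scalars $c_i\in\mathbb C^*$ such that $\phi(P_i)=c_iQ_i$ for all $i$.*

*Proof.* Let $\Gamma_1\supseteq\Gamma_0$ be the group generated by all replicas of shears and Euclid actions. For a finite set $F\subset{\rm POL}$, let $\Gamma_F$ be the subgroup generated by those replicas that fix $F$ pointwise.

**Step 1.** We show that, for $Q\notin F$, the velocities at $Q$ of the generators of $\Gamma_F$ span $\mathcal D(Q)$.

The conjugate of $\Psi^{(k)}$ by $\gamma\in G$ preserves the value $P(z_\gamma)$, where $z_\gamma\in\mathbb C^2$ is the point corresponding to infinity. For $\gamma$ in a dense open subset of $G$, we have $Q(z_\gamma)\ne P(z_\gamma)$ for all $P\in F$. Then some polynomial in the entries of $P(z_\gamma)$ equals $1$ at $Q$ and vanishes on $F$. The corresponding replica fixes $F$ and has the original velocity at $Q$.

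That velocity depends regularly on $\gamma$, so a dense set of $\gamma$ gives the same span as all of $G$. The argument for a row shear is the same, using the invariant $u^\top P$ and generic $u$. Transposition covers the remaining actions.

**Step 2.** We show that $\Gamma_F$ is transitive on $Y\setminus F$, for every $\Gamma_1$-orbit $Y$.

Let $Z\subseteq Y\setminus F$ be a $\Gamma_F$-orbit. By Step 1, $\mathcal D(Q)\subseteq T_QZ$ for all $Q\in Z$. Hence the vector field of each generator of $\Gamma_1$ is tangent to $Z$. It therefore preserves the ideal of $\overline Z$, and so does its exponential. Thus $Y\subseteq\overline Z$. By Proposition 2.1, $Z$ is dense and open in the irreducible variety $Y$. There can be only one such $Z$.

**Step 3.** By the proof of Theorem 4.1, we can choose $c_i$ such that $Q_i':=c_iQ_i\in\Gamma_1P_i$. These points are distinct. Suppose that $\phi\in\Gamma_1$ sends $P_i$ to $Q_i'$ for all $i<j$, and put $F=\{Q_1',\dots,Q_{j-1}'\}$. Both $\phi(P_j)$ and $Q_j'$ lie in $\Gamma_1P_j\setminus F$. By Step 2, an element of $\Gamma_F$ sends the first to the second. The result follows by induction. ∎

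The scalars cannot be omitted. If $m=n$ and $\phi$ is admissible, then $\det\phi(P)/\det P$ is a nowhere vanishing regular function on the set of regular polynomials. The complement of this set has codimension at least two, so the function is constant. Hence $\phi$ cannot fix one regular polynomial and double another.

### 4.2. Lie groups do not suffice

Lie groups are real, finite-dimensional and second countable in what follows.

**Theorem 4.3.** *If $d=1$, or $m=n=1$, or $d=2$ and $\min\{m,n\}=1$, then every orbit in ${\rm POL}_d^{m\times n}$ is a homogeneous space of a Lie group. In all other cases, some orbit is not homotopy equivalent to any such space. In those cases, no continuous action of a Lie group has the sets $\mathcal O(P)$ as its orbits.*

*Proof.* The first assertion is clear for pencils and for scalar polynomials. Let $d=2$ and, say, $n=1$. Removing the greatest common divisor identifies a nonzero orbit either with an orbit of grade at most one, or with an orbit of quadratic vectors without eigenvalues.

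In the latter situation, the entries span a space of binary quadratic forms of dimension two or three. This dimension is determined by the left minimal indices. If it is three, ${\rm GL}_m$ acts transitively on the orbit. If it is two, ${\rm GL}_m\times{\rm GL}_2$ does, because ${\rm GL}_2$ is transitive on planes of binary quadratics with no common zero.

For the second assertion, call the last nonzero rational Betti number of a space its *top Betti number*. The universal cover of a connected homogeneous space is a quotient of a connected Lie group by a closed connected subgroup. It is therefore homotopy equivalent to a simply connected closed manifold [12], and has top Betti number $1$. By the Serre spectral sequence, top Betti numbers multiply in fibre bundles with simply connected base, when base and fibre have finite-dimensional rational homology.

It thus suffices to find an orbit whose universal cover is such a bundle, with a fibre of top Betti number at least $2$. Multiplication by $\lambda^j$ identifies each orbit of grade $d-j$ with an orbit of grade $d$. So two cases remain, up to transposition.

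**Case 1:** $d=2$ and $m,n\ge2$. Let $P=Q\oplus0$, where $Q$ is $2\times2$ and has four distinct finite eigenvalues $\mu_1,\dots,\mu_4$. All minimal indices of $P$ are zero. So $\mathcal O(P)$ fibres over the simply connected space ${\rm Gr}(2,m)\times{\rm Gr}(2,n)$, with fibre $\mathcal O(Q)\cong{\rm GL}_2\times\mathcal M$. Here $\mathcal M$ is the affine variety of monic quadratics with determinant $\prod(\lambda-\mu_i)$.

A monic quadratic with eigenpairs $(\mu_i,x_i)$ exists if and only if the four vectors $(x_i,\mu_ix_i)\in\mathbb C^4$ are independent, and it is then unique. Hence $\mathcal M\cong(\mathbb P^1)^4\setminus D$, where $D$ consists of the tuples such that $w(\mu_i)x_i=0$ for all $i$, for some nonzero $1\times2$ pencil $w$.

If $w$ has no zero on $\mathbb P^1$, then $(x_i)$ is a Möbius image of $(\mu_i)$. Otherwise, three of the $x_i$ coincide. Thus $D$ is the disjoint union of a copy of ${\rm PGL}_2$ and a closed set $D'$, which is a union of four irreducible projective surfaces.

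With rational coefficients, $H_c^4({\rm PGL}_2)=0$ and $\dim H^4(D')=4$. So $\dim H^4(D)\le4$. Since $\dim H^4((\mathbb P^1)^4)=6$, we get $\dim H^4_c(\mathcal M)\ge2$. Poincaré duality gives $b_4(\mathcal M)\ge2$. Moreover, $\mathcal M$ is smooth and affine of dimension $4$, so it has the homotopy type of a finite complex of dimension $4$.

The Zariski open subset of $\mathcal M$ on which $x_1,x_2,x_3$ are distinct is isomorphic to ${\rm PGL}_2\times\mathbb C$. So $\pi_1(\mathcal M)$ is finite.

The universal cover of $\mathcal O(P)$ fibres over the product of Grassmannians, and its fibre is a connected cover of ${\rm GL}_2\times\mathcal M$. Since $\pi_1(\mathcal M)$ is finite, this fibre is homotopy equivalent to a finite cover of either ${\rm U}(2)\times\mathcal M$ or ${\rm SU}(2)\times\mathcal M$. It has no homology above degree $8$ or $7$, respectively. By transfer, its Betti number in that degree is at least $2$.

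**Case 2:** $d=3$ and $m\ge2$. Let
$$\mathcal R=\{(a,b):\ a\text{ monic of degree }3,\ \deg b\le2,\ a,b\text{ coprime}\},$$
let $\rho:\mathcal R\to\mathbb C^*$ be the resultant, and put $\mathcal Y=\rho^{-1}(1)$. We use two known facts.

- The map $\rho$ induces an isomorphism $\pi_1(\mathcal R)\cong\mathbb Z$ [14, §6].
- The nonzero Betti numbers of $\mathcal Y$ are $b_0=1$ and $b_4=2$ [15]. Translating $\lambda$ identifies $\mathcal Y$ with the product of $\mathbb C$ and the reduced monopole space of charge three studied there.

Consider the polynomials $Mpx^\top$, where $M\in\mathbb C^{m\times2}$ has rank two, $0\neq x\in\mathbb C^n$, and $p$ is a column of two coprime cubic forms. They form one orbit $\mathcal O(P)$: it has rank one, no eigenvalues, and a single nonzero minimal index, which is a left index equal to $3$.

Record the range of $M$, the line through $x$, and the coefficient of $\lambda^3$. This gives a fibre bundle $\mathcal O(P)\to\mathcal S$ with fibre $\mathcal R$. The base $\mathcal S$ is a $(\mathbb C^2\setminus\{0\})$-bundle over ${\rm Gr}(2,m)\times\mathbb P^{n-1}$, so it is simply connected.

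A change of the factorization $Mpx^\top$ replaces $p$ by $cAp$, with $c\in\mathbb C^*$ and $A\in{\rm GL}_2$. This multiplies the resultant of $p$ by $(c^2\det A)^3$. Hence the cube roots of the resultant define a threefold cover of $\mathcal O(P)$, which restricts over $\mathcal R$ to $\{w^3=\rho\}$.

It follows that the fibre of the universal cover of $\mathcal O(P)$ over $\mathcal S$ is either $\{w^{3j}=\rho\}$ for some $j\ge1$, or $\{e^w=\rho\}$. Since $\rho$ is homogeneous of degree $3$ in $b$, these spaces are isomorphic to $\mathbb C^*\times\mathcal Y$ and $\mathbb C\times\mathcal Y$. Both have top Betti number $2$. ∎

### 4.3. Homogeneous bundles

**Theorem 4.4.** *Let $P\in{\rm POL}$.*

*(a) If $\#\Lambda(P)\le3$, then the group of polynomial automorphisms of ${\rm POL}$ that preserve every bundle is transitive on $\mathcal B(P)$.*

*(b) If $\#\Lambda(P)\ge4$, then not even the group of all automorphisms of the algebraic variety $\mathcal B(P)$ is transitive.*

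*Proof.* For (a), a Möbius transformation matches the eigenvalues of any two elements of $\mathcal B(P)$. Theorem 4.1 then applies.

For (b), put $s=\#\Lambda(P)$, and suppose that the automorphism group is transitive. Then $\mathcal B(P)$ is smooth, and each of its finitely many components $\mathcal B_0$ has a transitive automorphism group.

The greatest common divisor of the minors of order ${\rm rank}\,P$ has constant degree on $\mathcal B_0$, and has exactly $s$ distinct zeros. So ordering the eigenvalues defines an étale cover of $\mathcal B_0$ of degree $s!$.

The group $\pi_1(\mathcal B_0)$ is finitely generated. Hence the intersection of its subgroups of index at most $s!$ is a characteristic subgroup of finite index. Let $\widetilde{\mathcal B}\to\mathcal B_0$ be the corresponding cover, which is algebraic by the Riemann existence theorem. All automorphisms of $\mathcal B_0$ lift to $\widetilde{\mathcal B}$, and the lifts act transitively. Each cross-ratio of four eigenvalues is a morphism
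$$\chi:\widetilde{\mathcal B}\to\mathbb C\setminus\{0,1\}.$$

There are only countably many nonconstant morphisms $f:\widetilde{\mathcal B}\to\mathbb C\setminus\{0,1\}$. Indeed, the invertible regular functions on an irreducible variety form a finitely generated group modulo constants [13]. Moreover, $f$ is determined by the classes of $f$ and $1-f$ in this group, since $1-cf=c'(1-f)$ forces $c=c'=1$.

Suppose that $\chi$ is nonconstant, and fix $x\in\widetilde{\mathcal B}$. By transitivity, every value of $\chi$ has the form $(\chi\circ\phi)(x)$ for some automorphism $\phi$. So $\chi$ takes only countably many values, which is impossible. Therefore every $\chi$ is constant, and only finitely many cross-ratios occur in $\mathcal B(P)$.

However, by [6, Th. 3.3], the existence of a polynomial with a prescribed eigenstructure does not depend on the values of its distinct finite eigenvalues. Thus any $s$ distinct complex numbers are the eigenvalues of some element of $\mathcal B(P)$. This is a contradiction. ∎

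We end this section with an explicit trajectory of a Euclid action.

**Example.** Let $m=n=d=2$, $k=1$, and
$$P=\begin{bmatrix}\lambda^2+1&0\\\lambda&\lambda^2\end{bmatrix}.$$
After rescaling $t$, we can take $u=(1,-\lambda)^\top$ and $r=1$. Then $y=(-\lambda,-1)^\top$ and $w_+=\big(0,\ t(\lambda^2+t\lambda+t^2-1)\big)^\top$. Formula (3.3) gives
$$\Phi_t(P)=\begin{bmatrix}\lambda^2-t\lambda+1&(t^4-2t^2)\lambda+t-t^3\\\lambda-t&\lambda^2+t\lambda+t^4-t^2\end{bmatrix}.$$
For every $t$, this quadratic has the simple eigenvalues $\pm i$, and the eigenvalue $0$ with a single partial multiplicity equal to $2$.

Strictly equivalent monic polynomials are similar, and the constant coefficient of $\Phi_t(P)$ has trace $1-t^2+t^4$. So the trajectory meets infinitely many strict equivalence classes inside $\mathcal O(P)$.

## 5. Conclusions and open questions

We have shown that the orbits of complex matrix polynomials of any size and grade are the orbits of a group of polynomial automorphisms of the ambient space. Apart from the cases listed in Theorem 4.3, no Lie group has the same orbits. For bundles, homogeneity under algebraic automorphisms holds exactly when there are at most three distinct eigenvalues.

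Several questions remain. The number $N$ in Theorem 4.1 comes from Proposition 2.1, and we have no explicit bound for it. Such a bound, with an algorithm for the parameters $t_i$, would give a constructive way of passing between two polynomials with the same eigenstructure. For quadratic row or column vectors, each orbit is a homogeneous space, but we have not decided whether one Lie group acting on the whole space produces all of them. Finally, Euclid actions do not in general respect symmetries of the coefficients, so the analogous problem for structured matrix polynomials requires further ideas.

## References

[1] I. Arzhantsev, H. Flenner, S. Kaliman, F. Kutzschebauch, M. Zaidenberg, *Flexible varieties and automorphism groups*, Duke Math. J. 162 (2013), 767–823.

[2] C. Cazanave, *Algebraic homotopy classes of rational functions*, Ann. Sci. Éc. Norm. Supér. 45 (2012), 511–534.

[3] F. De Terán, F. M. Dopico, *On bundles of matrix pencils under strict equivalence*, Linear Algebra Appl. 658 (2023), 1–31.

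[4] F. De Terán, F. M. Dopico, V. Koval, P. Pagacz, *On bundle closures of matrix pencils and matrix polynomials*, arXiv preprint (2024); accepted in Ann. Sc. Norm. Super. Pisa Cl. Sci.

[5] F. De Terán, F. M. Dopico, D. S. Mackey, *Spectral equivalence of matrix polynomials and the index sum theorem*, Linear Algebra Appl. 459 (2014), 264–333.

[6] F. De Terán, F. M. Dopico, P. Van Dooren, *Matrix polynomials with completely prescribed eigenstructure*, SIAM J. Matrix Anal. Appl. 36 (2015), 302–328.

[7] A. Dmytryshyn, S. Johansson, B. Kågström, P. Van Dooren, *Geometry of matrix polynomial spaces*, Found. Comput. Math. 20 (2020), 423–450.

[8] P. A. Fuhrmann, P. S. Krishnaprasad, *Towards a cell decomposition for rational functions*, IMA J. Math. Control Inform. 3 (1986), 137–150.

[9] S. D. Garvey, F. Tisseur, S. Wang, *A parametrization of structure-preserving transformations for matrix polynomials*, MIMS EPrint 2022.12, University of Manchester.

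[10] Z. Hua, A. Polishchuk, *Shifted Poisson structures and moduli spaces of complexes*, arXiv:1706.09965.

[11] D. S. Mackey, N. Mackey, C. Mehl, V. Mehrmann, *Möbius transformations of matrix polynomials*, Linear Algebra Appl. 470 (2015), 120–184.

[12] G. D. Mostow, *On covariant fiberings of Klein spaces*, Amer. J. Math. 77 (1955), 247–278.

[13] M. Rosenlicht, *Some rationality questions on algebraic groups*, Ann. Mat. Pura Appl. 43 (1957), 25–50.

[14] G. Segal, *The topology of spaces of rational functions*, Acta Math. 143 (1979), 39–72.

[15] G. Segal, A. Selby, *The cohomology of the space of magnetic monopoles*, Comm. Math. Phys. 177 (1996), 775–787.

[16] M. A. Semenov-Tian-Shansky, *Dressing transformations and Poisson group actions*, Publ. Res. Inst. Math. Sci. 21 (1985), 1237–1260.

[17] A. Shapiro, *Poisson geometry of monic matrix polynomials*, arXiv:1405.3909.

[18] F. Tisseur, S. D. Garvey, C. Munro, *Deflating quadratic matrix polynomials with structure preserving transformations*, Linear Algebra Appl. 435 (2011), 464–479.
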